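# Safe Learning of Stochastic Action Models with Noise Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A short list of outcomes rarely describes everything an action can do, so learned planning models often include a *noise outcome* that stands for the rest. We study actions on $n$ fully observed attributes that have $r$ unknown outcomes with fixed probabilities and, with probability at most $\eta$, an arbitrary state-dependent result. Our algorithm learns from demonstrations a model that permits almost all demonstrated behavior. At *every* state where it permits an action, it predicts the successor distribution within total variation distance $\eta+\epsilon$. The demonstrations may have any distribution, and $\eta$ may exceed $1/2$.

For Boolean attributes whose new values each depend on at most $k$ attributes, the time and sample complexity are $n^{O(kr\log(2+\eta/\epsilon))}$ times a polynomial in the other parameters. We prove that this exponent is optimal up to a constant factor when $r\ge2$ and $\epsilon\le\eta\le1/8$. For bounded integer attributes with polynomial outcomes of degree $k$, we obtain the exponent $O(kr^2(1+\eta/\epsilon))$. The learned model is a procedure that lists successors and their probabilities. In contrast, unless NP = RP, a single block of unconditional PPDDL effects cannot be learned in polynomial time, even with three outcomes and no noise.

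**Keywords:** offline learning; stochastic planning; model misspecification

## 1. Introduction

A planner needs an action model that says when each action can be taken and what may happen next. Writing such models by hand is difficult, and a model fitted to data may be wrong at precisely the states that the planner decides to visit. *Safe* action model learning addresses both problems (Stern and Juba, 2017). The learner watches demonstrations and returns a model that permits an action only where its prediction is guaranteed to be accurate. The model must still permit enough to reproduce nearly all of the demonstrator's behavior.

For stochastic domains, Juba and Stern (2022) achieved this when an action affects each attribute independently. Deng and Juba (2026) turned to correlated effects: each action has a small number $r$ of outcomes, and each outcome sets any number of Boolean attributes. They showed that moments of degree $O(\log r)$ identify such a distribution, and built a learner on this fact. Both works assume that the environment follows the model exactly.

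That assumption is hard to meet. Consider a robot loading a crate. Usually the crate reaches the truck, and the truck's load increases by the crate's weight. Sometimes the grip fails and nothing changes. Occasionally a shelf tips over, with consequences that depend on everything nearby. Pasula et al. (2007) represent this last possibility by a *noise outcome*, whose result is left unmodeled. Their rules have been used for planning (Lang and Toussaint, 2010), but they are learned by heuristic search, with no safety guarantee.

Noise poses a particular difficulty for safety. Suppose an outcome behaves unusually at a rare state. A safe learner must detect this from small traces left at common states, and state-dependent noise can cover those traces. An error of $\eta$ in the model class might therefore become a far larger error in the predictions. We show that this amplification can be avoided, and we determine what avoiding it costs.

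**Contributions.** *First*, we give a safe and approximately complete learner whose error is at most $\eta+\epsilon$ at every permitted state (Theorems 7 and 8). The term $\eta$ is unavoidable. The algorithm handles conditional Boolean effects in which each attribute depends on at most $k$ attributes. It also handles effects on bounded integer attributes given by polynomials of degree $k$. Deng and Juba leave both conditional and numeric effects open, even without noise. The algorithm runs in polynomial time whenever $k$, $r$ and $\eta/\epsilon$ are bounded, and it solves no semidefinite programs.

*Second*, we prove a lower bound for all learners, whatever their running time or output format (Theorem 10). For $r\ge2$ and $\epsilon\le\eta\le1/8$, with failure probability $\epsilon/6$ and $n$ large, the exponent of $n$ in the sample complexity is bounded as follows.

| Effects | Upper bound | Lower bound |
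|---|---|---|
| Boolean, width $k$ | $O(kr\log(1+\eta/\epsilon))$ | $\Omega(kr\log(1+\eta/\epsilon))$ |
| Numeric, degree $k$ | $O(kr^2\eta/\epsilon)$ | $\Omega(kr\sqrt{\eta/\epsilon})$ |

The Boolean exponent is thus tight in all of its parameters at once. In particular, for the unconditional effects of Deng and Juba, noise forces an exponent that is linear in $r$, although moments of logarithmic degree identify the noise-free distribution.

*Finally*, we show that the output format matters. Our model computes the successors from the current state. Returning a single block of unconditional effects is NP-hard, already for three outcomes and no noise (Theorem 11). This is the format of Deng and Juba, so their polynomial-time guarantee cannot hold as stated unless NP = RP. Their identifiability result is unaffected. The case $\eta=0$ of our algorithm gives polynomial-time safe learning of their class for constant $r$, using our output format and an exponent of $O(r)$.

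**Related work.** Safe learning of *deterministic* numeric and conditional effects was studied by Mordoch et al. (2023, 2024). Jewett et al. (2026) learn conditional and quantified effects by exploration. Safe learning is closely related to the "knows what it knows" (KWIK) model of Li et al. (2011), in which a learner may abstain but may not make a large error. Walsh et al. (2009) KWIK-learn the probabilities of outcomes whose effects are given. Szita and Szepesvári (2011) study KWIK learning under misspecification.

With one numeric outcome, our noise model is that of regression with Massart or Huber noise. Diakonikolas et al. (2021) and Chen et al. (2021) give efficient algorithms for a single linear function under general covariates when $\eta<1/2$. With several outcomes, each may account for a minority of the data, as in list-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020). Those two works recover parameters and need anti-concentration of the covariates, which we cannot expect of demonstrated states. A list of possible successors would also not suffice for us. We need their probabilities, including at states where several outcomes lead to the same successor. These collisions are the source of our lower bound.

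Several of our tools are classical. We linearize by passing to monomials, as in Vidal et al. (2005), and enumerate candidates one coordinate at a time, as in Dvir et al. (2012). We normalize observations as in the estimator of Tyler (1987); Diakonikolas et al. (2021) use the closely related radial isotropic position. Our analysis combines the inequality of Ville (1939) with a log-determinant potential of the kind used in online learning (Hazan et al., 2007). The hardness proof follows the graph coloring approach of Pitt and Valiant (1988).

## 2. Preliminaries

We first define the learning problem, and then collect the facts about polynomials that we need.

### 2.1. Safe learning with noise outcomes

A domain has $n\ge2$ attributes, a state space $S$, and a set $A$ of actions. States are fully observed. The *precondition* of an action is an unknown conjunction of tests from a known list of polynomially many efficiently computable tests, for example the literals. The action is *legal* at the states that satisfy its precondition.

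Each action has an unknown *rule* $\rho$, consisting of $r$ *outcomes* $f_1,\dots,f_r$ and probabilities $p_1,\dots,p_r$ with $1-\eta\le\sum_ip_i\le1$. An outcome maps legal states to states. Write
$$\rho_s(x)=\sum_{i:\,f_i(s)=x}p_i .$$
When the action is taken at a legal state $s$, the distribution $P$ of the successor $s'$, conditioned on the entire past, satisfies
$$P(x)\ge\rho_s(x)\qquad\text{for all }x\in S. \tag{1}$$
The remaining probability is the noise outcome, which may depend arbitrarily on the state and the history. The learner is not told which outcome occurred. We consider two kinds of rules.

- *Boolean rules of width $k$.* Here $S=\{0,1\}^n$. For each attribute $j$ there is an unknown set $U_j$ of at most $k$ attributes such that, for every $i$, the value $f_i(s)_j$ depends only on the attributes in $U_j$. Unconditional PPDDL effects have width one, with $U_j=\{j\}$.
- *Numeric rules of degree $k$.* Here $S=\{-2^b,\dots,2^b\}^n$. Every coordinate of every $f_i$ is a polynomial in $s$ of degree at most $k$, with real coefficients of magnitude at most $2^b$.

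A Boolean function of $k$ attributes is a polynomial of degree at most $k$ with coefficients of magnitude at most $2^k$. We therefore put $b=k$ in the Boolean case. The learner knows $r,k,b$ and the bound $\eta$.

The learner receives independent *trajectories*. Each is obtained by drawing a planning problem (an initial state and a goal) and a policy from an arbitrary fixed distribution, and then executing at most $L$ legal actions. The learner outputs a *model*. This is a procedure that, given $(s,a)$, either abstains or *permits* $a$ and returns a distribution $\hat P_{s,a}$ as an explicit list. Given $\epsilon,\beta,\delta\in(0,1)$, we require the following with probability $1-\delta$.

1. *Safety.* Every permitted pair $(s,a)$ is legal, and $\hat P_{s,a}$ is within total variation distance $\eta+\epsilon$ of the true successor distribution.
2. *Approximate completeness.* With probability at least $1-\beta$, every step of a new trajectory is permitted.

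Corollary 9 translates these into guarantees for planning. It is convenient to measure accuracy by the *shortfall*
$$\Delta(\hat P,\rho_s)=\sum_x\max\{\rho_s(x)-\hat P(x),0\}.$$
Since $d_{TV}(\hat P,P)=1-\sum_x\min\{\hat P(x),P(x)\}$, condition (1) gives
$$d_{TV}(\hat P,P)\le\eta+\Delta(\hat P,\rho_s). \tag{2}$$

#### 2.1.1. Comparison to misspecified reinforcement learning

The term $\eta$ cannot be reduced, even if the rule is known. Let initial states be uniform on $\{0,1\}^n$, and let the only outcome do nothing. Let the noise also do nothing, except at one random state, where it leads to another random state. A learner with $o(2^n)$ one-step trajectories almost never sees the exception, so its error there is $\eta-o(1)$ if it permits the action.

With linear function approximation, the situation is much worse. A uniform misspecification of $\eta$ can be amplified by roughly the square root of the dimension, unless very many samples are used (Du et al., 2020; Lattimore et al., 2020). Our algorithm also works in a linear space of high dimension. It avoids amplification because the outcomes are exact, so that (1) is a one-sided constraint that holds without error.

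### 2.2. Lifting

The following parameters are fixed throughout Sections 2–5:
$$K=8r+\Big\lceil\frac{8r\eta}{\epsilon}\Big\rceil,\qquad d=\begin{cases}\big\lceil r\log_2\big(e(K+r+1)/r\big)\big\rceil&\text{for Boolean rules,}\\ r(K+r)&\text{for numeric rules.}\end{cases}$$
Thus $d=O(r\log(2+\eta/\epsilon))$ and $d=O(r^2(1+\eta/\epsilon))$, respectively. In both cases $d\ge r$.

Let $g$ be a map on states with at most $2rn$ coordinates, each a polynomial of degree at most $k$ with coefficients of magnitude at most $2^b$. Its *lift* $\theta(g)$ is the vector of all monomials of degree at most $d$ in the *coefficients* of $g$. There are at most $N_0=2rn(n+1)^k$ coefficients. Since $d\ge r$, the dimension of the lift is at most
$$M_0=\binom{N_0+d}{d}\le\big(e(1+N_0/d)\big)^d=n^{O(kd)},$$
and $\|\theta(g)\|^2\le M_04^{bd}$.

For fixed $s$, the value $g(s)$ is linear in the coefficients of $g$. So for any polynomial $q$ of degree at most $d$, expanding $q(g(s))$ gives a vector $v(s,q)$, independent of $g$, with
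$$\langle\theta(g),v(s,q)\rangle=q(g(s)). \tag{3}$$
This vector is linear in $q$, and the learner can compute it.

### 2.3. Interpolation and collisions

The Boolean part of the next lemma is a form of the independence lemma of Deng and Juba (2026), who trace it to Chen and Moitra (2019).

**Lemma 1** *Let $D$ be a set of at most $d+1$ integer vectors, or of at most $2^d$ Boolean vectors. Every real function on $D$ is the restriction of a polynomial of degree at most $d$.*

**Proof** For integer vectors, fix $x\in D$. For each other $y\in D$, take an affine function of one coordinate that is $1$ at $x$ and $0$ at $y$. The product of these functions is the indicator of $x$ on $D$.

For Boolean vectors, it suffices to show that a nonzero function $w$ on the cube that is orthogonal to all polynomials of degree at most $d$ has at least $2^{d+1}$ points in its support. We use induction from the trivial case $d=-1$. For $d\ge0$, the function $w$ sums to zero, so its support contains two points that differ in some coordinate $j$. The functions $x_jw$ and $(1-x_j)w$ are nonzero, have disjoint supports, and are orthogonal to all polynomials of degree at most $d-1$. Each therefore has at least $2^d$ points in its support. ■

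With our choice of $d$, Lemma 1 applies to any $K+r+1$ points. We also need to express the event that several outcomes *collide*, meaning that they lead to the same successor.

**Lemma 2** *For every nonempty $I\subseteq[r]$ there is a map $g_I$ of the kind in Section 2.2 with the following property. Given $C\subseteq S$ with $|C|\le K+r$ and $x\in C$, one can compute, from $C$ and $x$ alone, a polynomial $q_{C,x}$ of degree at most $d$ such that*
$$q_{C,x}(g_I(s))=\mathbf 1[f_i(s)=x\text{ for all }i\in I]$$
*whenever $s$ is legal and $f_i(s)\in C$ for all $i\in I$.*

**Proof** For numeric rules, let $g_I$ concatenate the maps $f_i$ for $i\in I$, repeating one of them so that there are exactly $r$ blocks. Apply the indicator of $x$ on $C$ to each block and multiply. The degree is at most $r(|C|-1)\le d$.

For Boolean rules, let $g_I=(\bigvee_{i\in I}f_i,\ \bigwedge_{i\in I}f_i)$, with the operations taken coordinatewise. Each coordinate depends only on one set $U_j$, so it has degree at most $k$. The value $g_I(s)$ equals $(x,x)$ exactly when all outcomes in $I$ lead to $x$. This value lies in
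$$D=\Big\{\big(\textstyle\bigvee Y,\bigwedge Y\big):Y\subseteq C,\ 1\le|Y|\le r\Big\},$$
and $|D|\le(e(K+r)/r)^r\le2^d$. Take the indicator of $(x,x)$ on $D$ from Lemma 1. ■

These polynomials are explicit products or solutions of linear systems with $0/1$ entries. They and their vectors $v(s,q)$ can be computed in time $\mathrm{poly}(n^{kd},b)$, which also bounds their bit length.

## 3. Overview of Our Approach

The learner processes the demonstrated transitions in order. At each one, it tries to predict the successor distribution with its current model. If the model abstains, the learner uses the observed successor to make an update. Otherwise it changes nothing. We will show that with high probability every intermediate model is safe, and that there are few updates. A randomly chosen intermediate model is then approximately complete.

### 3.1. Learning preconditions

We use the elimination method of Stern and Juba (2017). Each action starts with all tests in its precondition. The model abstains at a state that fails a remaining test. If the action is demonstrated at such a state, the failed tests are deleted. True tests are never deleted, so every permitted action is legal. Each action has at most one such update per test.

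### 3.2. Learning effects

We never recover the outcomes themselves. We maintain ellipsoids that contain their lifts, and use (3) to read off what the outcomes could do at the current state. Fix a threshold $\alpha$, and call an outcome *heavy* if $p_i\ge\alpha$. Prediction takes two steps.

The *list step* uses an ellipsoid containing $\theta(f_i)$ for every heavy $i$. It lists the successors that the ellipsoid allows, and abstains if there are too many. The *probability step* uses an ellipsoid containing the lifts of the maps $g_I$, each tagged with the rounded probability of $I$. It gives each listed successor the largest probability that the ellipsoid allows, and abstains if these numbers sum to more than one.

In either case, an abstention means that the ellipsoid allows more possibilities than any one distribution can accommodate. We turn this excess into an update that reduces the logarithm of the ellipsoid's volume in expectation, without moving the true lifts toward its boundary in expectation.

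Used alone, these two steps need lists of size about $1/\alpha\approx r/\epsilon$, so the exponent would grow with $1/\epsilon$ even without noise. We therefore run them at successively finer accuracies. Each stage identifies $r$ successors that carry most of the probability. The next stage uses polynomials that vanish on these successors, so its list only has to compete with the probability that remains.

## 4. Effects Algorithm

### 4.1. Maintaining an ellipsoid

Let $\mathcal V\subset\mathbb R^M$ be a fixed, unknown, finite set of *targets*. Fix $\delta'>0$, a rational $\gamma\in(0,1]$, and an integer $R\ge\sum_{\theta\in\mathcal V}\|\theta\|^2/\delta'$. We maintain a positive definite matrix $H$, initially the identity. We call $H$ *sound* if $\theta^\top H\theta\le R$ for all targets. When $H$ is sound, the Cauchy–Schwarz inequality gives
$$\langle\theta,v\rangle^2\le R\,v^\top H^{-1}v\qquad\text{for all }\theta\in\mathcal V\text{ and all }v. \tag{4}$$

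A *bet* is a rational symmetric matrix $G$ determined by the past and the next successor. Write $\hat G=H^{-1/2}GH^{-1/2}$. We use the following conditions, where $\Lambda\ge2$ is fixed and expectations are conditioned on the past, including the current state and action.

- **(B1)** $\|\hat G\|_F\le1$ and $G\preceq\Lambda I$.
- **(B2)** $\mathbb E[\theta^\top G\theta]\le0$ for every target $\theta$.
- **(B3)** $\mathbb E[\operatorname{tr}\hat G]\ge\gamma$.

To apply a bet, we round it to a matrix $\tilde G\preceq G$ with $\operatorname{tr}(H^{-1}(G-\tilde G))\le\gamma/2$, and replace $H$ by $H+\frac\gamma9\tilde G$.

**Lemma 3** *Consider an adaptive sequence of bets satisfying (B1), which may end at any stopping time. Then $H$ stays positive definite, and its bit length is polynomial in $M$, the bit length of $\gamma$, and the number of bets. If (B2) holds, $H$ is sound throughout with probability at least $1-\delta'$. If (B3) holds, the expected number of bets is $O(M\gamma^{-2}\log(M\Lambda/\gamma))$.*

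**Proof** Let $F=H^{-1/2}\tilde GH^{-1/2}$. The matrix $\hat G-F$ is positive semidefinite with trace at most $\gamma/2$, so $\|F\|_F\le3/2$. The eigenvalues of $\frac\gamma9F$ thus lie in $[-1/6,1/6]$, and the updated matrix is at least $\frac56H$.

To round, move each entry of $G$ to a nearest multiple of $2^{-p}$, preserving symmetry, and subtract $M2^{-p}I$. Then $0\preceq G-\tilde G\preceq2M2^{-p}I$. After $t$ bets we have $\operatorname{tr}H^{-1}\le M(6/5)^t$, so $p=O(t+\log(M/\gamma))$ suffices.

Under (B2), the sum $\sum_{\theta\in\mathcal V}\theta^\top H\theta$ is a nonnegative supermartingale that starts at most at $\delta'R$. Ville's inequality says that such a process ever exceeds $R$ with probability at most $\delta'$.

Under (B3), we use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Each bet increases $\ln\det H$ in conditional expectation by at least
$$\frac\gamma9\cdot\frac\gamma2-\Big(\frac\gamma9\Big)^2\cdot\frac94=\frac{\gamma^2}{36}.$$
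On the other hand, $H\preceq(1+\Lambda t)I$ after $t$ bets. Let $T$ be the number of bets, truncated at any finite value. Optional stopping and Jensen's inequality give
$$\frac{\gamma^2}{36}\,\mathbb ET\le M\ln(1+\Lambda\,\mathbb ET).$$
This implies the stated bound, independently of the truncation. ■

For the next two steps, fix an action, a legal state $s$, and a threshold $\alpha$ such that $1/\alpha$ is an integer. Both steps use $\gamma=\alpha/(K+r)$ and $R=\lceil2^rM_04^{bd}/\delta'\rceil$. Both will satisfy (B1) with $\log\Lambda\le\mathrm{poly}(n^{kd},b,\log(1/\delta'))$.

### 4.2. Listing the successors

The targets of the list step are the vectors $\theta(f_i)$ for heavy $i$. The step also receives a set $Z$ of at most $r$ states.

Call an assignment $x$ to the first $j$ attributes *plausible* if
$$q(x)^2\le R\,v(s,q)^\top H^{-1}v(s,q) \tag{5}$$
for every polynomial $q$ of degree at most $d$ in these attributes. A prefix of a plausible assignment is plausible. We enumerate the plausible assignments for $j=1,\dots,n$, extending those of the previous length. If we find more than $K+r$ of the same length, we abstain. Otherwise we return the set $C$ of plausible complete states.

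This enumeration is efficient. In the monomial basis, (5) says that $Y(x)Y(x)^\top\preceq R\Gamma$, where $Y(x)$ is the vector of monomials of $x$ and $\Gamma$ is a computable positive semidefinite matrix. Equivalently, $Y(x)$ is in the range of $\Gamma$ and $Y(x)^\top\Gamma^+Y(x)\le R$, where $\Gamma^+$ is the pseudoinverse. For a Boolean attribute we test both extensions. For a numeric attribute, these are polynomial conditions of degree at most $2d$ in one variable. Real root isolation (Basu et al., 2006) lets us list up to $K+r+1$ of their integer solutions in the allowed range in polynomial time.

Suppose the step abstains at length $j$. Choose plausible assignments $x^0,\dots,x^K$ of that length, none of which is a prefix of a state in $Z$. By Lemma 1, there are polynomials $q_0,\dots,q_K$ of degree at most $d$ in the first $j$ attributes that vanish on $Z$ and satisfy $q_u(x^{u'})=\mathbf 1[u=u']$. Let $\Phi$ be the matrix with rows $v(s,q_u)^\top$, and let $\Sigma=\Phi H^{-1}\Phi^\top$.

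Applying (5) to $\sum_uc_uq_u$ gives $c_u^2\le R\,c^\top\Sigma c$ for every vector $c$ and every $u$. Summing over $u$, we obtain
$$\Sigma\succeq\frac{I}{(K+1)R}. \tag{6}$$
After observing $s'$, put $y=(q_0(s'),\dots,q_K(s'))^\top$ and make the bet
$$G=\frac1{K+1}\,\Phi^\top\Big(\alpha\Sigma^{-1}-\frac{\Sigma^{-1}yy^\top\Sigma^{-1}}{y^\top\Sigma^{-1}y}\Big)\Phi, \tag{7}$$
where the fraction is taken to be zero if $y=0$.

**Lemma 4** *If $H$ is sound and the list step returns $C$, then $f_i(s)\in C$ for every heavy $i$. The bet (7) satisfies (B1) and (B2). It satisfies (B3) if $\Pr[s'\notin Z]\le K\alpha$.*

**Proof** By (3) and (4), every prefix of $f_i(s)$ is plausible. This proves the first claim.

The matrix $W=\Sigma^{-1/2}\Phi H^{-1/2}$ has orthonormal rows, and
$$\hat G=\frac{W^\top(\alpha I-\bar y\bar y^\top)W}{K+1},$$
where $\bar y$ is the unit vector along $\Sigma^{-1/2}y$, or zero if $y=0$. Hence $\|\hat G\|_F\le1$. By (6), $G\preceq R\|\Phi\|^2I$. This proves (B1).

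For (B2), let $i$ be heavy and put $z=\Phi\theta(f_i)$. Then
$$(K+1)\,\theta(f_i)^\top G\theta(f_i)=\alpha z^\top\Sigma^{-1}z-\frac{(y^\top\Sigma^{-1}z)^2}{y^\top\Sigma^{-1}y}.$$
The fraction is always nonnegative. With probability at least $\alpha$ we have $s'=f_i(s)$. In that case $y=z$ by (3), and the fraction equals $z^\top\Sigma^{-1}z$. The expectation is therefore at most zero.

Finally, $\operatorname{tr}\hat G=\alpha-\mathbf 1[y\ne0]/(K+1)$, and $y=0$ whenever $s'\in Z$. Under the stated condition, the expected trace is at least $\alpha/(K+1)\ge\gamma$. ■

### 4.3. Assigning probabilities

The probability step receives the list $C$ and has its own matrix $H$. Its space has one copy of the lifted space for each *level* $\ell\in\{1,\dots,1/\alpha\}$. We write $e_\ell\otimes v$ for the vector $v$ placed in copy $\ell$. For every nonempty set $I$ of heavy outcomes there is a target
$$e_{\ell_I}\otimes\theta(g_I),\qquad\text{where }\ell_I=\Big\lfloor\frac1\alpha\sum_{i\in I}p_i\Big\rfloor .$$

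For $x\in C$, let $v_{x,\ell}=e_\ell\otimes v(s,q_{C,x})$. Let $\ell(x)$ be the largest level with
$$R\,v_{x,\ell}^\top H^{-1}v_{x,\ell}\ge1,$$
or zero if there is none. If $\sum_{x\in C}\alpha\ell(x)\le1$, we return the distribution $\hat P$ that puts mass $\alpha\ell(x)$ on each $x$ and adds any remaining mass to $s$. Otherwise we abstain. After observing $s'$, and writing $v_x=v_{x,\ell(x)}$, we then make the bet
$$G=\frac1{K+r}\sum_{x\in C:\ \ell(x)\ge1}\big(\alpha\ell(x)-\mathbf 1[s'=x]\big)\,\frac{v_xv_x^\top}{v_x^\top H^{-1}v_x}. \tag{8}$$

**Lemma 5** *Suppose $C$ contains $f_i(s)$ for every heavy $i$. If $H$ is sound and the step returns $\hat P$, then $\Delta(\hat P,\rho_s)\le2r\alpha$. The bet (8) satisfies (B1)–(B3).*

**Proof** By (3) and Lemma 2, the inner product of the target for $I$ with $v_{x,\ell}$ is
$$\mathbf 1[\ell=\ell_I]\cdot\mathbf 1[f_i(s)=x\text{ for all }i\in I]. \tag{9}$$
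Let $x$ be reached by a heavy outcome, and let $I$ be the set of all heavy outcomes that reach it. By (4) and (9), $\ell(x)\ge\ell_I$, so $\hat P(x)\ge\sum_{i\in I}p_i-\alpha$. There are at most $r$ such states $x$. The outcomes that are not heavy have total probability at most $r\alpha$. The shortfall is thus at most $2r\alpha$.

The matrix $(K+r)\hat G$ is a sum of at most $K+r$ rank-one orthogonal projections with coefficients in $[-1,1]$, so $\|\hat G\|_F\le1$. Each denominator $v_x^\top H^{-1}v_x$ is at least $1/R$, so $G\preceq R\max_x\|v_x\|^2I$. This proves (B1).

By (9), the term for $x$ in (8) contributes to the quadratic form of the target for $I$ only if $\ell(x)=\ell_I$ and all outcomes in $I$ reach $x$. In that case (1) gives $\Pr[s'=x]\ge\sum_{i\in I}p_i\ge\alpha\ell(x)$. This proves (B2).

When the step abstains, the integer $\sum_x\ell(x)$ exceeds $1/\alpha$, so $\sum_x\alpha\ell(x)\ge1+\alpha$. At most one $x$ equals $s'$. Hence $\operatorname{tr}\hat G\ge\alpha/(K+r)$, which proves (B3). ■

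### 4.4. Composing the stages

Let $J=\lceil\log_2(1/\epsilon)\rceil$ and $\delta'=\delta/(4J|A|)$. For each action and each stage $j\in[J]$, we keep a list matrix and a probability matrix with threshold $\alpha_j=2^{-j}/(2r)$.

> **Algorithm 1: Prediction and update at $(s,a)$**
>
> 1. If $s$ fails a remaining precondition test of $a$, abstain.
> 2. Set $Z_1=\emptyset$. For $j=1,\dots,J$:
>    - Run the list step with $\alpha_j$ and $Z_j$ to obtain $C_j$.
>    - Run the probability step with $\alpha_j$ and $C_j$ to obtain $\hat P_j$.
>    - Let $Z_{j+1}$ consist of the $r$ most likely states under $\hat P_j$, or its whole support if that is smaller.
> 3. Return $\hat P_{s,a}=\hat P_J$.
>
> The procedure stops as soon as a step abstains. During training, that step alone is updated, by deleting the failed tests or by applying bet (7) or (8).

For the analysis, we say that training *fails* at the first update that makes one of the $2J|A|$ matrices unsound.

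**Lemma 6** *If all matrices are sound, every prediction of Algorithm 1, at any state, has shortfall at most $\epsilon$. On any adaptively chosen sequence of legal state–action pairs, training fails with probability at most $\delta/2$. The expected number of updates, counted up to and including a failure, is at most*
$$N=|A|\cdot\mathrm{poly}\big(n^{kd},b,1/\epsilon,\log(|A|/\delta)\big).$$

**Proof** Suppose all matrices are sound. Any state that passes step 1 is legal. By Lemmas 4 and 5, $\hat P_j$ has shortfall at most $2r\alpha_j=2^{-j}$ whenever stage $j$ is completed. Taking $j=J$ proves the first claim.

We next check that $\Pr[s'\notin Z_j]\le K\alpha_j$ whenever stage $j$ is reached. Since $2^{-j}\ge\epsilon/2$, the choice of $K$ gives
$$K\alpha_j\ge4\cdot2^{-j}+2\eta=2\big(\eta+2^{-(j-1)}\big).$$
For $j=1$ this exceeds one. For $j>1$, the distribution $\hat P_{j-1}$ puts mass at least $1-\eta-2^{-(j-1)}$ on the support of $\rho_s$, which has at most $r$ states. It puts at least as much on $Z_j$. By (2), the true probability of $Z_j$ is at least $1-2(\eta+2^{-(j-1)})$, as required.

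Consequently, every bet up to and including a failure satisfies (B1)–(B3). Apply Lemma 3 to each matrix, with its sequence of bets stopped at failure. The probability of failure is at most $2J|A|\delta'=\delta/2$. Each matrix has dimension at most $M_0/\alpha_J$, and $1/\gamma\le(K+r)/\alpha_J$, where $1/\alpha_J\le4r/\epsilon$. Summing the bounds of Lemma 3 and adding the precondition updates gives $N$. ■

Lemma 6 does not require independent trajectories, so Algorithm 1 is also a KWIK learner with accuracy $\eta+\epsilon$.

## 5. Safety and Completeness

The offline learner takes $m=\lceil2N/(\beta\delta)\rceil$ trajectories and chooses $t\in[m]$ uniformly at random. It trains on the first $t-1$ trajectories, and outputs Algorithm 1 with the resulting matrices and preconditions held fixed.

**Theorem 7 (Safety)** *Suppose every action follows a Boolean rule of width $k$, or every action follows a numeric rule of degree $k$, with $r$ outcomes and noise at most $\eta$. With probability at least $1-\delta/2$, every pair $(s,a)$ permitted by the learned model is legal and satisfies*
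$$\Delta(\hat P_{s,a},\rho_s)\le\epsilon\qquad\text{and}\qquad d_{TV}(\hat P_{s,a},P)\le\eta+\epsilon,$$
*where $P$ is the true successor distribution after any history.*

**Proof** Legality was shown in Section 3.1. By Lemma 6, all matrices are sound with probability at least $1-\delta/2$, and then all predictions have shortfall at most $\epsilon$. The second bound follows from (2). ■

The assumed noise bound enters the analysis of training only through (B3). If the user underestimates the noise, the model may abstain more often, but its error is still at most the *true* noise rate plus $\epsilon$.

**Theorem 8 (Approximate Completeness)** *Under the assumptions of Theorem 7, for every distribution of demonstrations, the following holds with probability at least $1-\delta$. The model satisfies the conclusion of Theorem 7, and it permits every step of a new trajectory with probability at least $1-\beta$. The number of trajectories, the training time, and the time per prediction are at most*
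$$n^{O(kr\log(2+\eta/\epsilon))}\cdot\mathrm{poly}(|A|,L,1/\epsilon,1/\beta,1/\delta)$$
*for Boolean rules, and*
$$n^{O(kr^2(1+\eta/\epsilon))}\cdot\mathrm{poly}(b,|A|,L,1/\epsilon,1/\beta,1/\delta)$$
*for numeric rules.*

**Proof** Imagine training on all $m$ trajectories. Let $E_i$ be the event that training has not failed before trajectory $i$. Let $u_i$ be the probability that the model at that moment abstains somewhere on a new trajectory. Trajectory $i$ is independent of this model, and it causes an update at the first step where the model abstains. Lemma 6 therefore gives
$$\sum_{i=1}^m\mathbb E[u_i\mathbf 1_{E_i}]\le N.$$
By Markov's inequality, the probability that $E_t$ holds and $u_t>\beta$ is at most $N/(m\beta)\le\delta/2$. The event $E_t$ has probability at least $1-\delta/2$ and implies safety. Training processes at most $mL$ transitions, and Sections 2.3 and 4 bound the cost of each. Substituting the value of $d$ gives the stated bounds. ■

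Call a policy *permitted* if it takes at most $L$ actions, each permitted by the model. Such a policy may stop early.

**Corollary 9** *Suppose the model is safe and approximately complete. For every permitted policy, the distributions of trajectories in the model and in the environment are within total variation distance $L(\eta+\epsilon)$. If the demonstrations reach their goals with probability $p$, then choosing for each problem a permitted policy that is optimal in the model succeeds with probability at least $p-\beta-2L(\eta+\epsilon)$.*

**Proof** While the two executions agree, their next states can be coupled to differ with probability at most $\eta+\epsilon$. This proves the first claim. Now stop the demonstrator's policy just before its first action that is not permitted. The result is a permitted policy with average success probability at least $p-\beta$. Passing from the environment to the model costs at most $L(\eta+\epsilon)$. Optimizing in the model cannot reduce the success probability there, and passing back costs at most $L(\eta+\epsilon)$ again. ■

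When $\eta=0$, the exponent does not depend on $\epsilon$. Replacing $\epsilon$ by $\epsilon/L$ then gives trajectory-level accuracy $\epsilon$ in polynomial time for all fixed $k$ and $r$.

## 6. Lower Bounds

Both constructions in this section have one action and trajectories of length one. The goal is an attribute `done` that is initially false and is set in every demonstration. A model that solves most of the problems must therefore permit the action at most initial states. So the bounds also apply when completeness is defined by goal achievement, as in Deng and Juba (2026).

### 6.1. Sample complexity

**Theorem 10** *There is an absolute constant $c>0$ such that the following holds. Fix $k\ge1$, $r\ge2$, $0<\eta\le1/4$ and $0<\epsilon\le1/8$, and let $n$ be sufficiently large. Any learner that is safe and approximately complete for Boolean rules of width $k$, with $\beta\le1/2$ and $\delta\le\epsilon/6$, needs at least*
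$$n^{c\,kr\log(1+\eta/\epsilon)}$$
*trajectories. For $k=1$ this holds even for unconditional effects. If also $\epsilon\le\eta$, the bound for numeric rules of degree $k$ with $2^b\ge\sqrt{\eta/\epsilon}$ is $n^{c\,kr\sqrt{\eta/\epsilon}}$. Neither bound restricts the learner's running time or its representation of distributions.*

The idea is to let the noise produce every successor that an outcome typically reaches. The data then reveal almost nothing about where the outcomes collide.

**Proof** We give the Boolean construction first and describe the changes for numeric rules at the end.

*Parameters.* Let $B=2^h$, where $h$ is the largest integer $h\ge2$ with $4B^2\epsilon\le\eta$, or $h=1$ if there is none. Put
$$w=\frac{\eta+2B\epsilon}{B-1},\qquad t=(r-1)\Big(1-\frac{2B\epsilon}{w}\Big).$$
If $h\ge2$, then $2B\epsilon/w\le1/2$ and $w\le2\eta$. If $h=1$, then $w=\eta+4\epsilon$, $t=(r-1)\eta/(\eta+4\epsilon)$, and $\eta/\epsilon<64$. In both cases,
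$$2B\epsilon\le w\le1-\eta,\qquad t<r-1,\qquad ht=\Omega(r\log(1+\eta/\epsilon)). \tag{10}$$

*States.* Let $\mu=\lfloor(n-r-1)/((r-1)hk)\rfloor$. We use the attributes `done`, `flag`, and $z_{i,j,l,u}$ for $i\in[r-1]$, $j\in[h]$, $l\in[k]$ and $u\in[\mu]$. Any other attributes are unused.

A *selector* $\sigma$ specifies a value $\sigma_{i,j,l}\in[\mu]$ for each $(i,j,l)$. In the state $s_\sigma$, we have $z_{i,j,l,u}=0$ exactly when $u=\sigma_{i,j,l}$, and all attributes other than the $z$'s are zero. Demonstrations start at $s_\sigma$ for a uniformly random selector.

For a pattern $y\in\{0,1\}^h$, obtain $x_\sigma(i,y)$ from $s_\sigma$ by setting `done` and setting $z_{i,j,1,\sigma_{i,j,1}}$ to one for every $j$ with $y_j=1$. For $y=0$ this state does not depend on $i$, and we call it $x_\sigma(0)$. Obtain $x_\sigma(*)$ by setting `done` and `flag`. Define $P^*_\sigma$ to have mass

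- $w/(r-1)$ on each $x_\sigma(i,y)$ with $y\ne0$,
- $w-2B\epsilon$ on $x_\sigma(0)$, and
- $1-\eta-w$ on $x_\sigma(*)$.

These masses are nonnegative by (10), and they sum to one.

*Rules.* All of our rules have one outcome of probability $1-\eta-w$ that sets `done` and `flag`. They have $r-1$ further outcomes, indexed by $i$, each of probability $w/(r-1)$ and each setting `done`. The noise is thus exactly $\eta$.

For a pattern $y\ne0$, outcome $i$ of the rule $\rho^y$ sets $z_{i,j,1,u}$ to one for all $u$ and all $j$ with $y_j=1$. It takes $s_\sigma$ to $x_\sigma(i,y)$. Hence $P^*_\sigma$ satisfies (1) for $\rho^y$ at every $s_\sigma$.

For a selector $\tau$, outcome $i$ of the rule $\rho^\tau$ sets $z_{i,j,1,u}$ to one for all $j$ and $u$, with one exception for each $j$. It leaves $z_{i,j,1,\tau_{i,j,1}}$ unchanged if $z_{i,j,l,\tau_{i,j,l}}=0$ for all $l\ge2$. This rule has width $k$, and it is unconditional when $k=1$. Outcome $i$ takes $s_\sigma$ to $x_\sigma(i,y)$, where $y_j=0$ exactly when $\sigma_{i,j,l}=\tau_{i,j,l}$ for all $l$.

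It follows that $P^*_\sigma$ satisfies (1) for $\rho^\tau$ unless more than $t$ outcomes collide at $x_\sigma(0)$. Call such a selector $\sigma$ *exceptional* for $\tau$. The selector $\tau$ itself is exceptional. For a random $\sigma$, each of the $r-1$ outcomes reaches $x_\sigma(0)$ independently with probability $\mu^{-kh}$. So $\sigma$ is exceptional with probability at most
$$\pi=2^r\mu^{-kht}.$$

*Environments.* In the base environment, the successor distribution at every $s_\sigma$ is $P^*_\sigma$. At other states, this environment follows one fixed rule $\rho^y$ with arbitrary noise.

Now fix a selector $\tau$, a state $x^\circ$, and one of the $B$ rules $\rho\in\{\rho^\tau\}\cup\{\rho^y:y\ne0\}$. Define an alternative environment that uses $P^*_\sigma$ at each $s_\sigma$ that is not exceptional for $\tau$. At all other states it follows $\rho$ and sends the noise to $x^\circ$. This environment satisfies (1) for $\rho$. A sample of $m$ trajectories from it is within total variation distance $m\pi$ of a sample from the base environment.

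*The learner's prediction.* Run the learner on $m$ trajectories from the base environment, and draw $\tau$ and $x^\circ$ uniformly and independently. Let $X$ indicate that the model permits the action at $s_\tau$. Completeness gives $\mathbb EX\ge(1-\delta)/2\ge1/3$. When $X=1$, let $\hat P$ be the prediction at $s_\tau$, and let $\Delta_0$ and $\Delta_y$ be its shortfalls for $\rho^\tau$ and $\rho^y$.

Let $\Delta$ be any one of these $B$ shortfalls. In the corresponding alternative environment, the error of $\hat P$ is at least $\eta+\Delta-\hat P(x^\circ)$. By safety in that environment, $X=1$ implies $\Delta\le\epsilon+\hat P(x^\circ)$, except with probability $\delta+m\pi$. Since $x^\circ$ is independent of $\hat P$,
$$\mathbb E[X\Delta]\le\epsilon\,\mathbb EX+\delta+m\pi+2^{-n}. \tag{11}$$

On the other hand, $\hat P$ puts mass at least $1-\eta-\Delta_0$ on $\{x_\tau(0),x_\tau(*)\}$. For each $y\ne0$, it puts mass at least $w-\Delta_y$ on $\{x_\tau(i,y):i\in[r-1]\}$. These sets are disjoint, so
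$$\Delta_0+\sum_{y\ne0}\Delta_y\ge(B-1)w-\eta=2B\epsilon .$$
Summing (11) over the $B$ rules now gives $\delta+m\pi+2^{-n}\ge\epsilon\,\mathbb EX\ge\epsilon/3$. For large $n$, it follows that
$$m\ge\frac{\epsilon}{12}\,2^{-r}\mu^{kht}.$$
Together with (10), this proves the Boolean bound.

*Numeric rules.* Add $r-1$ counters, initially zero, and let the precondition require each $z$ to be $0$ or $1$. A pattern is now an integer $y\in\{0,\dots,h\}$, so $B=h+1$, and we choose $h$ by the same condition on $B$. The state $x_\sigma(i,y)$ is obtained by setting `done` and setting counter $i$ to $y$. Outcome $i$ of $\rho^y$ does exactly this. Outcome $i$ of $\rho^\tau$ sets `done` and sets counter $i$ to
$$h-\sum_{j=1}^h\prod_{l=1}^k\big(1-z_{i,j,l,\tau_{i,j,l}}\big),$$
which has degree $k$. The rest of the argument is unchanged. For $\epsilon\le\eta$, we now have $ht=\Omega(r\sqrt{\eta/\epsilon})$. ■

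### 6.2. A single effect block is hard to learn

**Theorem 11** *Consider noise-free Boolean domains with one action that has three unconditional outcomes. Suppose a safe and approximately complete learner for these domains runs in time $\mathrm{poly}(n,L,1/\epsilon,1/\beta,1/\delta)$ and describes the action's effects by one explicit distribution over unconditional effects. Then NP = RP. This holds with any number of effects in the output and any representation of the precondition.*

**Proof** We reduce from 3-coloring a graph $(V,E)$. The attributes are `done` and $(v,c)$ for $v\in V$ and $c\in\mathbb Z_3$. Call two attributes a *conflict* if they are $(v,c),(v,c')$ with $c\ne c'$, or $(u,c),(v,c)$ with $uv\in E$. Let $\kappa\ge3|V|$ be the number of conflicts. To draw an initial state, choose a conflict uniformly, make its two attributes and `done` false, and make all other attributes true.

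Suppose $\chi$ is a proper coloring. For $i\in\mathbb Z_3$, let outcome $i$ have probability $1/3$ and set `done` and all attributes $(v,\chi(v)+i)$ to true. Each $(v,c)$ is set by exactly one outcome, and the two attributes of a conflict are set by different outcomes. So from every initial state, the action sets only the first attribute of the conflict, only the second, or neither, each with probability $1/3$. We can therefore generate the demonstrations without knowing $\chi$.

Run the learner on them with $\epsilon=\beta=1/(4\kappa)$ and $\delta=1/2$. If it succeeds, it permits the action at all $\kappa$ initial states and has error at most $\epsilon$ at each. Draw an effect from its output, and let $T$ be the set of attributes that this effect sets to true. Each $(v,c)$ lies in $T$ with probability at least $1/3-\epsilon$. Each conflict is contained in $T$ with probability at most $\epsilon$. By inclusion–exclusion, a given vertex has none of its three attributes in $T$ with probability at most $6\epsilon$.

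Thus $T$ contains a conflict or misses a vertex with probability at most $\kappa\epsilon+6|V|\epsilon\le3/4$. Some effect in the output therefore encodes a proper coloring, and we can find it by checking each effect. On an arbitrary graph, we run the learner within its time bound and accept only if we find a proper coloring. This places 3-colorability in RP. ■

Algorithm 1 and Theorems 5 and 6 of Deng and Juba (2026) assert a learner of this kind for every constant $r$. The obstruction concerns their Section 4.2, which combines the decompositions of observed tensor minors into global effect vectors. In the instances above, every local distribution is known exactly, and combining them amounts to coloring the graph. Our algorithm avoids this problem because it never requires its predictions at different states to come from a common list of effects.

## 7. Conclusions and Future Work

We showed that actions with a bounded number of correlated outcomes can be learned safely despite an arbitrary noise outcome, with error exceeding the noise rate by only $\epsilon$. The method covers conditional effects of bounded width and integer effects of bounded degree. For Boolean rules with $r\ge2$ and $\epsilon\le\eta\le1/8$, the exponent of $n$ is $\Theta(kr\log(1+\eta/\epsilon))$.

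Three questions remain. When $\eta$ is much smaller than $\epsilon$, our upper exponent stays at $O(kr)$ while our lower bound decreases, and we do not know how the exponent approaches its noise-free value. For numeric rules there is a polynomial gap between the two exponents. Finally, we require the modeled outcomes to be observed exactly. Allowing small measurement errors in addition to the noise outcome would bring the guarantee closer to physical systems.
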